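# Demand-Private Coded Caching with Large Libraries: Exact Rates for Small Caches, and for Linear Schemes Outside a Half-File Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In demand-private coded caching, a server with $N$ files serves $K$ users with caches of size $M$, and no user may learn anything about the other users' demands. The complete memory-rate trade-off is known for $K=2$ and for $(N,K)=(2,3)$. We study $K\ge3$ users and large libraries. For $N\ge K(K+1)/2$ and $M\le 2N/(3K)$, we show that the optimal private rate over all schemes is $K-K(K+1)M/(2N)$, the same as without privacy. For $N\ge (K^3-K)/2$, we determine the optimal rate of linear private schemes at every $M$ outside $(N/K,\,N/K+1/2)$. For three users and $N\ge12$, we characterize the whole linear trade-off by five inequalities. Four of them hold for all schemes when $N\ge 6$.

## I. Introduction

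Maddah-Ali and Niesen [1] showed that caches at the users of a broadcast link allow one coded transmission to serve several requests. Decoding in their scheme uses the whole demand vector. Wan and Caire [2] and Kamath [3] asked what rates are possible when each demand must be hidden from the other users.

Kamath, Ravi and Dey [4] found the exact private trade-off for $N=K=2$. Gurjarpadhye et al. [5] extended it to $N\ge K=2$, and Lu, Liu and Kang [7] settled $(N,K)=(2,3)$. For $N\le K$, exact rates at small cache sizes appear in [6]–[8]. Recently, Xu, Cao, Chen and Xu [9] constructed a family of layered schemes and proved, for $N,K\ge3$, that the last two segments of the resulting curve are optimal. To our knowledge, when $N>K\ge3$ the optimal rate has not been determined at any other positive cache size.

Without privacy, Yu, Maddah-Ali and Avestimehr found the optimal rate under uncoded placement [10]. They also gave general converse bounds that are tight in several regimes when $N$ is large [11]. Converse arguments specific to linear caching schemes appear in [12], [13].

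We obtain the following results for $K\ge3$. A linear scheme is one whose placement and delivery are linear once a negligible amount of randomness is fixed (Definition 1).

1. Theorem 2 gives rank conditions under which a linear non-private scheme can be made private at no cost. Theorem 3 uses them to achieve two new memory-rate pairs for $N\ge2K-1$.
2. Theorem 4 gives the optimal rate over all schemes for $N\ge K(K+1)/2$ and $M\le 2N/(3K)$.
3. Theorem 5 gives $K+1$ segments of the optimal trade-off of linear schemes for $N\ge(K^3-K)/2$. They cover all cache sizes except an interval shorter than half a file. In particular, the threshold $2N/(3K)$ is sharp for linear schemes.
4. Theorem 6 treats $K=3$. For $N\ge6$, it gives the optimal rate over all schemes on four of five segments, two more than [9]. For $N\ge12$, it gives the complete linear trade-off.

Section II contains the model and the known results that we use. Section III contains the new results and their proofs.

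## II. Problem formulation and definitions

Write $[n]=\{1,\dots,n\}$ and $m=M/N$. The files $W_1,\dots,W_N$ are uniform on $F$ bits, and the demands $D_1,\dots,D_K$ are uniform on $[N]$. The files, the demands and the server's randomness $P$ are mutually independent.

User $k$ stores a function $Z_k$ of the files and $P$. For a demand vector $d$, the server broadcasts a function $X_d$ of the files and $P$. A *private scheme* satisfies, for every $k$,
$$H(W_{D_k}\mid Z_k,X_D,D_k)=0,\qquad I\big((D_l)_{l\ne k};\,Z_k,X_D,D_k\big)=0 .$$
The second condition says that the law of $(Z_k,X_d)$ depends on $d$ only through $d_k$.

A pair $(M,R)$ with $0\le M\le N$ is *achievable* if there are private schemes with $F\to\infty$, caches of at most $MF+o(F)$ bits, and broadcasts of at most $RF+o(F)$ bits. The $o(F)$ terms cover the short keys and auxiliary transmission of [4]. The least achievable $R$ is denoted by $R^{*p}_{N,K}(M)$.

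**Definition 1.** A sequence of schemes is *linear* if there is a function $\Theta$ of $P$ with $H(\Theta)=o(F)$ such that, for each value of $\Theta$:

- every $Z_k$ is an affine function over $\mathbb F_2$ of the files;
- every $X_d$ is an affine function over $\mathbb F_2$ of the files and of independent uniform noise bits.

The least rate achievable by linear private schemes is denoted by $R^{\rm lin}_{N,K}(M)$.

This includes schemes that are linear over $\mathbb F_{2^b}$. Memory sharing, with independent randomness in the two parts, preserves both privacy and linearity.

**Definition 2.** For nonnegative $a_0,\dots,a_K$, not all zero, put $f=\sum_t\binom Kt a_t$ and
$$\Pi(a)=\Big(\frac Nf\sum_t\binom{K-1}{t-1}a_t,\ \ \frac1f\sum_t\binom K{t+1}a_t\Big).$$

This is the pair attained by the non-private scheme of [1] when each file has $a_t$ symbols cached by exactly the users of $\mathcal S$, for every $t$-set $\mathcal S$. With omitted entries equal to zero, define $A_0=(0,K)$ and
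$$A_1=\Pi\big(\tfrac K2,\,1\big)=\Big(\frac{2N}{3K},\ \frac{2K-1}3\Big),$$
$$A_2=\Pi\big(\tfrac{K(K-2)}3,\,N-1,\,1\big)=\Big(\frac{6N(N+K-2)}{K(6N+5K-13)},\ \frac{3(K-1)N+3K^2-10K+5}{6N+5K-13}\Big).$$
For $n\in[K]$, let $B_n=\Pi(a)$ with $a_t=(N-1)^{K-t}$ for $t\ge n$ and $a_t=0$ for $t<n$. We write $M(\cdot)$ for the first coordinate of a point. Then $M(B_n)$ increases with $n$, and $B_K=(N,0)$.

**Theorem 1 (known results).**

(a) [11, Theorem 2 and (23)] If $N\ge K(K+1)/2$, every pair achievable without privacy satisfies $R\ge K-\binom{K+1}2m$. The bound is attained for $M\le N/K$.

(b) [9, Theorem 1] For $N,K\ge2$, the points $B_1,\dots,B_K$ are achievable with privacy. The schemes given there are linear.

(c) [9, Theorem 2] For $K=3$ and $N\ge3$, every pair achievable with privacy satisfies $(3N-1)R+(6N-3)m\ge5N-2$.

The bound in (a) also holds for private schemes, since fixing $P$ gives a non-private scheme.

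## III. Results

We identify a collection of linear forms with the subspace that it spans. The first theorem reduces privacy to conditions on such subspaces. Secret changes of basis in the caches were used in [9], and one-time pads on decoding instructions in [4]. We also change bases in the files and in the broadcast. This allows the broadcast to reveal a fixed amount of each demanded file.

**Theorem 2.** Consider a non-private scheme over $\mathbb F_2$ with $f$ symbols per file, cache subspaces $Z_k$ of dimension $c$, and broadcast subspaces $X_d$ of dimension at most $r$. Suppose there is a number $x$ such that, for all $d$ and $k$,
$$W_{d_k}\subseteq Z_k+X_d,\qquad X_d\cap Z_k=0,\qquad \dim(X_d\cap W_{d_k})=x. \tag{1}$$
Then $(c/f,\,r/f)$ is achievable by a linear private scheme.

*Proof.* Append noise symbols so that every $X_d$ has dimension $r$. This preserves (1). Let each symbol be a block of $F/f$ bits.

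*Cache encoding.* The server draws independent uniform invertible matrices $G_1,\dots,G_N$ of size $f$, $L_1,\dots,L_K$ of size $c$, and $L_0$ of size $r$. It runs the given scheme on the files $G_nW_n$. Let $\mathbf z_k$ and $\mathbf x_d$ be the resulting cache and broadcast vectors in fixed bases. User $k$ stores $L_k\mathbf z_k$ and an independent uniform $f\times(c+r)$ key matrix $S_k$.

*Broadcast encoding and decoding.* By (1), there are unique matrices $\Gamma,\Gamma'$, depending only on $k$ and $d$, with $G_{d_k}W_{d_k}=\Gamma\mathbf z_k+\Gamma'\mathbf x_d$. Put
$$\Lambda_k=\big[\,G_{d_k}^{-1}\Gamma L_k^{-1}\ \big|\ G_{d_k}^{-1}\Gamma'L_0^{-1}\,\big].$$
The server sends $L_0\mathbf x_d$ and all the matrices $\Lambda_l+S_l$. User $k$ recovers $\Lambda_k$ and applies it to $(L_k\mathbf z_k,L_0\mathbf x_d)$ to obtain $W_{d_k}$. The matrices and keys take $O(1)$ bits, so the scheme is linear and has the stated memory and rate.

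*Privacy.* The left kernels of $\Gamma$ and $\Gamma'$ correspond to $X_d\cap W_{d_k}$ and $Z_k\cap W_{d_k}$. Hence
$$\operatorname{rank}\Gamma=f-x,\qquad \operatorname{rank}\Gamma'=f-\dim(Z_k\cap W_{d_k}),\qquad \operatorname{rank}[\Gamma\,|\,\Gamma']=f .$$
These ranks determine the pair of column spaces up to an automorphism of $\mathbb F_2^f$. A matrix of given size is determined by its column space up to invertible column operations. Thus $\Lambda_k$ is uniform over all matrices with these three ranks, and its law depends only on $k$ and $d_k$.

Given all matrices and keys, $(L_k\mathbf z_k,L_0\mathbf x_d)$ is uniform, because $X_d\cap Z_k=0$. The matrices $\Lambda_l+S_l$ with $l\neq k$ are uniform and independent of everything else that user $k$ sees. So the law of the user's whole observation depends on $d$ only through $d_k$. ∎

A *layer of level $t$* consists of one symbol $w_{n,\mathcal S}$ for each file $n$ and each $t$-set $\mathcal S$ of users. That symbol is cached by the users in $\mathcal S$. The *multicasts* of the layer are, as in [1],
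$$y_{\mathcal T}=\sum_{k\in \mathcal T}w_{d_k,\mathcal T\setminus\{k\}},\qquad |\mathcal T|=t+1 .$$
They let every user decode the symbols of its file in that layer. The first count below is the one behind the scheme of [10].

**Lemma 1.** Suppose $d$ has $e$ distinct entries, and let $j=K-e$. The span $Y$ of the multicasts of a layer of level $t$ satisfies, for all $k$,
$$\dim Y=\binom K{t+1}-\binom j{t+1},\qquad \dim(Y\cap W_{d_k})=\binom jt,\qquad Y\cap Z_k=0 .$$

*Proof.* View a coefficient vector $(\omega_{\mathcal T})$ as an element $\omega$ of $\bigwedge^{t+1}\mathbb F_2^K$. The component of $\sum\omega_{\mathcal T}y_{\mathcal T}$ in file $n$ is the contraction of $\omega$ with the form $\chi_n(v)=\sum_{k:d_k=n}v_k$.

The forms of the demanded files are independent. For any $e'$ of them, the common kernel of the contractions is $\bigwedge^{t+1}(\bigcap\ker\chi_n)$, as one sees in a basis in which these forms are coordinates. So the projection of $Y$ on $e'$ demanded files has dimension $\binom K{t+1}-\binom{K-e'}{t+1}$. Taking $e'=e$ and $e'=e-1$ gives the first two claims.

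Modulo $Z_k$, the multicasts with $k\in\mathcal T$ are the $\binom{K-1}t$ symbols of $W_{d_k}$ that user $k$ lacks. Modulo $Z_k+W_{d_k}$, the other multicasts have rank $\binom{K-1}{t+1}-\binom j{t+1}$, by the same formula with $K-1$ users and $e'=e-1$. These two numbers add up to $\dim Y$, so $Y\cap Z_k=0$. ∎

**Theorem 3.** For $K\ge3$ and $N\ge2K-1$, the points $A_0,A_1,A_2$ are achievable by linear private schemes.

By Lemma 1, repeated demands make the multicasts reveal parts of the demanded files. We compensate by sending fewer uncached symbols in the clear. The example below illustrates this before the proof.

**Example 1.** For $K=3$, we have $A_2=\big(\frac{N(N+1)}{3N+1},1\big)$. Each file has one uncached symbol, $N-1$ layers of level 1 and one layer of level 2.

- For $d=(1,2,3)$, send all multicasts and the three uncached symbols.
- For $d=(1,1,2)$, cover the multicasts of $N-2$ level-1 layers with level-2 symbols of undemanded files. Send the other multicasts unchanged. They reveal $w_{n,\{1\}}+w_{n,\{2\}}$ for $n=1,2$. Send each user its uncached symbol under a mask from its own cache.
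- For $d=(1,1,1)$, cover all level-1 multicasts with level-2 symbols. Send each user its missing level-2 symbol under a mask, and send the uncached symbol in the clear.

Each broadcast has $3N+1$ symbols and meets every demanded file in dimension one.

*Proof of Theorem 3.* For $A_0$, send the demanded files and apply Theorem 2 with $x=f$.

For $A_1$ and $A_2$, use the placement of Definition 2, repeated enough times that all counts below are integers. We call one repetition a *unit* and give all counts per unit. We verify (1) with $x=a_0$ and $r=\sum_t\binom K{t+1}a_t$.

Fix $d$, and let $e,j$ be as in Lemma 1. We use three kinds of transmission.

- A *plain layer* is delivered by a basis of the span of its multicasts.
- A *keyed layer* of level 1 is delivered by adding to each multicast $y_{\mathcal T}$ a key formed from the level-2 symbols $w_{n,\mathcal T}$ of the same unit. Keys of this kind are used in [9].
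- A *unicast* to user $k$ is a symbol that it needs, plus a mask. The mask is a symbol $w_{n,\{k\}}$ of an undemanded file and is used only once.

Let $\lambda$ be the sum of $\binom jt$ over the plain layers. We will have $\lambda\le a_0$. For each demanded file, $a_0-\lambda$ uncached symbols are sent in the clear, and the other $\lambda$ are unicast to each user demanding that file. This takes
$$e(a_0-\lambda)+K\lambda=Ka_0-ja_0+j\lambda$$
symbols.

*Delivery for $A_1$.* Send a fraction $\theta=K/(K+j)$ of the layers as plain layers, and deliver the rest by unicasts. Then $\lambda=\theta j\le K/2=a_0$. The number of transmitted symbols minus $r$ is
$$-\frac{jK}2+\theta\binom{j+1}2+(1-\theta)\binom K2=0 .$$
Each user needs $\theta j+(1-\theta)(K-1)\le K-1$ masks, and $N-e\ge K-1$ are available.

*Delivery for $A_2$.* Serve a fraction $\theta$ of the units in mode I and the rest in mode II.

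- In mode I, $N-e$ level-1 layers are keyed, each by the symbols $w_{n,\mathcal T}$ of a different undemanded file $n$. The other $e-1$ level-1 layers and the level-2 layer are plain.
- In mode II, all $N-1$ level-1 layers are keyed, the $i$-th by $w_{i,\mathcal T}+w_{N,\mathcal T}$. The level-2 layer is delivered by unicasts.

Here $\lambda=\theta\ell$, where $\ell=(e-1)j+\binom j2=j(2K-3-j)/2$. Recall that $a_0=K(K-2)/3$, so $K\binom{K-1}2-\binom K3=(K-1)a_0$. The number of transmitted symbols minus $r$ is
$$-ja_0+\theta\Big[j\ell-(e-1)\binom j2-\binom j3\Big]+(1-\theta)(K-1)a_0 ,$$
which equals
$$(K-1-j)\Big[a_0-\frac\theta6\big(6a_0+j(2K-5-j)\big)\Big].$$
If $j=K-1$, take $\theta=0$. If $j\le K-2$, take
$$\theta=\frac{6a_0}{6a_0+j(2K-5-j)}\in(0,1].$$
In both cases exactly $r$ symbols are sent. In the second case, $\theta\ell\le a_0$ is equivalent to $(K-1-j)^2\ge1$, which holds. Since $\ell\le\binom{K-1}2$, each user needs at most $\binom{K-1}2$ masks, out of the $(N-e)(N-1)$ available.

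*Verification of (1).* Every user can remove the keys and masks from the messages that it needs, so decoding succeeds. By Lemma 1, the plain layers and clear symbols together meet $Z_k$ trivially and meet $W_{d_k}$ in dimension $\lambda+(a_0-\lambda)=a_0$. It remains to show that a combination $v$ of transmitted symbols lying in $W_{d_k}$ or in $Z_k$ involves no unicast and no keyed message. Note that the keys used for a pair $\mathcal T$ stay independent when the symbols of file $d_k$ are deleted.

If $v\in W_{d_k}$, the masks exclude all unicasts. The keys then exclude all keyed messages.

If $v\in Z_k$, the masks exclude the unicasts to other users. The key symbols outside file $d_k$ then exclude the keyed messages with $k\notin\mathcal T$. Each remaining unicast or keyed message contains a symbol of $W_{d_k}$ that user $k$ has not cached and that occurs in no other remaining message. So these are excluded too.

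Theorem 2 now applies. ∎

**Theorem 4.** If $K\ge3$, $N\ge K(K+1)/2$ and $0\le M\le 2N/(3K)$, then
$$R^{*p}_{N,K}(M)=R^{\rm lin}_{N,K}(M)=K-\frac{K(K+1)}{2N}M .$$

*Proof.* Both $A_0$ and $A_1$ lie on this line, and $K(K+1)/2\ge 2K-1$. Apply Theorem 3, memory sharing and Theorem 1(a). ∎

For larger caches we need converse bounds that use privacy. From now on, entropies and dimensions are divided by $F$. As in [11], they are also averaged over all relabelings of the users and files, with the demand vector relabeled accordingly. The averages are invariant under relabeling and obey the usual linear inequalities. We omit terms that vanish as $F\to\infty$.

Privacy enters through the following consequence of the argument in [4, Lemma 1].

**Lemma 2.** In a private scheme, the averaged quantity $x=I(X_d;W_{d_k})$ is the same for all $d$ and $k$.

*Proof.* The file $W_{d_k}$ is a fixed function of $(Z_k,X_d,d_k)$. By privacy, the law of $(X_d,W_{d_k})$ is therefore unchanged when $d$ is replaced by $(d_k,\dots,d_k)$. Averaging removes the dependence on $d_k$. ∎

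We also use the standard decoding step (see [11, Lemma 2]). For any random variable $V$,
$$H(X_d\mid V)\ge H(W_{d_k}\mid V,Z_k)+H(X_d\mid V,Z_k,W_{d_k}). \tag{2}$$

For linear schemes, we measure the overlap of subspaces by Reed–Solomon parity checks. Given subspaces $V_l$ of a vector space, distinct scalars $t_l$, and a set $G$ of indices, let
$$\mathcal C_j(G;V)=\Big\{(v_l)\in\bigoplus_{l\in G}V_l:\ \sum_{l\in G}t_l^{\,i}v_l=0\ \text{ for }0\le i<j\Big\},$$
and let $c_j(G;V)$ be its dimension.

**Lemma 3.**

(a) If all $V_l$ lie in a space of dimension $\rho$, then
$$\sum_{l\in G}\dim V_l-j\rho\ \le\ c_j(G;V)\ \le\ (|G|-j)^+\rho .$$

(b) For any subspaces $V_l$,
$$\sum_{l\in G}c_j(G\setminus\{l\};V)\le(|G|-j-1)\,c_j(G;V)+j\,c_{j+1}(G;V).$$

*Proof.* In (a), the lower bound counts equations. The upper bound holds because the Vandermonde matrix has rank $\min\{j,|G|\}$.

For (b), we drop $V$ from the notation. Let $V'_l$ be the projection of $\mathcal C_j(G)$ on coordinate $l$, so that $\dim V'_l=c_j(G)-c_j(G\setminus\{l\})$. The space $\bigoplus V'_l$ contains $\mathcal C_j(G)$ and is invariant under the map $\tau:(v_l)\mapsto(t_lv_l)$.

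Put $\sigma_i(v)=\sum t_l^{\,i}v_l$, and let $\mathcal D$ be a complement of $\mathcal C_{j+1}(G)$ in $\mathcal C_j(G)$. On $\mathcal D$, the maps $\sigma_0,\dots,\sigma_{j-1}$ vanish and $\sigma_j$ is injective. Suppose that
$$v+\sum_{i=1}^j\tau^iv^{(i)}=0,\qquad v\in\mathcal C_j(G),\quad v^{(i)}\in\mathcal D .$$
Applying $\sigma_0,\sigma_1,\dots,\sigma_{j-1}$ in turn gives $v^{(j)}=\dots=v^{(1)}=0$, and then $v=0$. Hence
$$\sum_l\dim V'_l\ge c_j(G)+j\big(c_j(G)-c_{j+1}(G)\big),$$
which is (b). ∎

The next lemma collects the constraints on a linear private scheme. Inequality (5) comes from a demand in which $g$ users request the same file.

**Lemma 4.** Consider a linear private scheme with $N\ge K\ge3$. There are nonnegative numbers $\zeta,\Delta,x$ and $\delta_j(k)$, with $\delta_0(k)=k\zeta$ and $\delta_j(k)=0$ for $k\le j$, such that the following holds. Put
$$s_j=\delta_j(K)-K\zeta+j,\qquad \Psi_j(g)=K(1-\zeta)-jR+\sum_{k=g+1}^K\big[\delta_j(k)-\delta_{j-1}(k-1)\big].$$
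Then, for $j,k,g\in[K]$,
$$\zeta\le m+(K-1)\Delta/N,\qquad s_j\ge0, \tag{3}$$
$$k\,\delta_j(k-1)\le(k-j-1)\,\delta_j(k)+j\,\delta_{j+1}(k), \tag{4}$$
$$\Psi_j(g)+g\Delta\le(g-j)^+x+(N-1)\,\delta_j(g), \tag{5}$$
$$\Psi_1(1)\le s_1-x, \tag{6}$$
$$\Psi_2(2)+2\Delta+Ks_1\le0 . \tag{7}$$

*Proof.* Given $\Theta$, the files, caches and broadcasts are subspaces, and $W_{d_k}\subseteq Z_k+X_d$. We include $\Theta$ in the averaging, which we denote by $\mathbb E$. Conditioning on $\Theta$ changes a mutual information by at most $H(\Theta)$. So Lemma 2 gives $\mathbb E\dim(X_d\cap W_{d_k})=x$ for all $d$ and $k$.

Extend the scalars to a field with at least $K$ elements, which changes no dimension. Give the users distinct scalars $t_l$, which they keep under relabeling.

For $J\subseteq[N]$, let $Z_l^J$ be the image of $Z_l$ modulo $\sum_{n\in J}W_n$. The files outside $J$ embed independently in the quotient. Hence every subspace $Q$ of the quotient satisfies
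$$\sum_{n\notin J}\dim(Q\cap W_n)\le\dim Q. \tag{8}$$
Taking $|J|=K-1$, define
$$\alpha=\mathbb E\dim(Z_1\cap W_1),\qquad \zeta=\frac{\mathbb E\dim Z_1^J}{N-K+1},\qquad \Delta=\zeta-\alpha,\qquad \delta_j(k)=\frac{\mathbb E\,c_j([k];Z^J)}{N-K+1}.$$

*Proof of (3) and (4).* By (8), $\Delta\ge0$. Also $(N-K+1)\zeta+(K-1)\alpha\le M$, which is the first part of (3). The library has dimension $N-K+1$ in the quotient, so Lemma 3(a) gives $s_j\ge0$. It also gives $\delta_j(k)=0$ for $k\le j$. Lemma 3(b) gives (4).

*Proof of (5).* Take $d=(1,\dots,1,2,\dots,K-g+1)$, with $g$ ones. For each $k$, decodability lets us choose $U_k\subseteq X_d$ with $Z_k\oplus U_k=Z_k+W_{d_k}$. Then $\mathbb E\dim U_k=1-\alpha$, and Lemma 3(a) gives
$$\mathbb E\,c_j([K];U)\ge K(1-\alpha)-jR. \tag{9}$$
We bound the left side from above, treating first the $g$ users who demand file 1 and then the others one at a time.

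Reduction modulo $W_1$ maps $\mathcal C_j([g];U)$ into $\mathcal C_j([g];Z^{\{1\}})$. Tuples in its kernel have all entries in $X_d\cap W_1$. By Lemma 3(a), the kernel has average dimension at most $(g-j)^+x$.

For any $J$ and $n\notin J$, the kernel of $\mathcal C_j([g];Z^J)\to\mathcal C_j([g];Z^{J\cup\{n\}})$ consists of tuples with all entries in $W_n$. These kernels are independent as $n$ varies, so on average each takes at most a fraction $1/(N-|J|)$ of the dimension. Hence $\mathbb E\,c_j([g];Z^J)/(N-|J|)$ is nondecreasing in $|J|$. It follows that
$$\mathbb E\,c_j([g];U)\le(g-j)^+x+(N-1)\,\delta_j(g). \tag{10}$$

Now let $k>g$. Choose $J$ of size $K-1$ that contains $d_1,\dots,d_{k-1}$ but not $d_k$. Put $\mathbf t_l=(1,t_l,\dots,t_l^{j-1})$ and
$$T_j(k)=\sum_{l\le k}Z_l^J\otimes\mathbf t_l,\qquad Q=\{v:\ v\otimes\mathbf t_k\in T_j(k)\}.$$
The map $(v_i)_{i<j}\mapsto(v_{i+1}-t_kv_i)_{i<j-1}$ sends $T_j(k)$ onto $T_{j-1}(k-1)$, where $T_0=0$. Its kernel on $T_j(k)$ is $Q\otimes\mathbf t_k$. Since $\dim T_j(k)=\sum_{l\le k}\dim Z_l^J-c_j([k];Z^J)$, we get
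$$\frac{\mathbb E\dim Q}{N-K+1}=\zeta-\delta_j(k)+\delta_{j-1}(k-1).$$

Let $(u_l)\in\mathcal C_j([k];U)$, and write $u_k=z+w$ with $z\in Z_k$ and $w\in W_{d_k}$. Reducing $\sum u_l\otimes\mathbf t_l=0$ modulo the files in $J$ shows that $w\in Q$. The class of $w$ modulo $Z_k\cap W_{d_k}$ determines $u_k$, and $Z_k\cap W_{d_k}\subseteq Q$. So the projection of $\mathcal C_j([k];U)$ on coordinate $k$ has dimension at most
$$\dim(Q\cap W_{d_k})-\dim(Z_k\cap W_{d_k}).$$
The space $Q$ does not depend on which file outside $J$ is $d_k$. Thus (8) gives
$$\mathbb E\big[c_j([k];U)-c_j([k-1];U)\big]\le\Delta-\delta_j(k)+\delta_{j-1}(k-1). \tag{11}$$
Combining (9), (10) and (11) for $k=g+1,\dots,K$ proves (5).

*Proof of (6).* Take $d=(2,\dots,K,1)$ and condition on $\Theta$. Since $H(X_d)=x+H(X_d\mid W_1)$, repeated use of (2) gives
$$R\ge x+\sum_{k<K}H(W_{k+1}\mid Z_1,\dots,Z_k,W_1,\dots,W_k)\ge x+\sum_{k<K}\big(1-k\zeta+\delta_1(k)\big).$$
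The last step conditions on $K-1$ files and applies (8) to $\sum_{l\le k}Z_l^J$. Since $\Psi_1(1)=\sum_{k\le K}(1-k\zeta+\delta_1(k))-R$, this is (6).

*Proof of (7).* Take $d=(1,\dots,K)$. Let $q_k$ be reduction modulo all caches and all demanded files other than $W_k$. It vanishes on $U_l$ for $l\ne k$. Also $q_k(U_k)=q_k(W_k)$, which has average dimension at least $s_1$ by (8).

So the map $(v_0,v_1)\mapsto\big(q_k(v_1-t_kv_0)\big)_{k\in[K]}$ on $X_d\oplus X_d$ has average rank at least $Ks_1$. It vanishes on every pair $(\sum u_l,\sum t_lu_l)$ with $u_l\in U_l$. These pairs therefore form a space of average dimension at most $2R-Ks_1$, and
$$\mathbb E\,c_2([K];U)\ge K(1-\alpha)-2R+Ks_1 .$$
Combining this with $c_2([2];U)=0$ and with (11) for $k=3,\dots,K$ proves (7). ∎

**Theorem 5.** Let $K\ge3$ and $N\ge(K^3-K)/2$.

(a) For $0\le M\le M(A_2)$,
$$R^{\rm lin}_{N,K}(M)=K-\binom{K+1}2m+\frac{K^2-1}{2(3N+4K-5)}\,(3Km-2)^+ .$$

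(b) For $M(B_1)\le M\le N$, the graph of $R^{\rm lin}_{N,K}$ is the polygonal line through $B_1,\dots,B_K$.

These ranges include every $M\in[0,N]$ outside $(N/K,\ N/K+1/2)$.

*Proof.* Substitution shows that $A_0,A_1,A_2$ lie on the graph in (a), whose only corner is at $A_1$. Achievability in both parts therefore follows from Theorems 3 and 1(b).

*Converse for (a).* Put $\mu=(K+1)/(N+K-2)$ and $\gamma=(K-1)\mu\le1$. Add the following inequalities:

- (5) with $(j,g)=(1,1)$, with weight $1-\gamma$;
- (6), with weight $\gamma$;
- (7), with weight $1$, after dropping the terms $\delta_2(k)\ge0$;
- (5) with $(j,g)=(1,K)$, with weight $\mu$.

The terms in $x$ and in $\delta_1(k)$ for $k<K$ cancel. The coefficient of $\delta_1(K)$ is $K+1-\gamma-\mu(N-1)=0$. What remains is
$$(3+\mu)R+b\,\zeta\ge3K+\mu+(3+\mu)\Delta,\qquad b=3\binom{K+1}2-\mu K(K-2)>0 .$$
The assumption on $N$ gives $b(K-1)/N\le3$. So (3) yields $(3+\mu)R+bm\ge3K+\mu$, which rearranges to
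$$R\ge K-\binom{K+1}2m+\frac{(K^2-1)(3Km-2)}{2(3N+4K-5)}. \tag{12}$$
Together with Theorem 1(a), this proves (a).

*Converse for (b).* Fix $2\le n\le K$. We derive a linear bound and then show that it passes through $B_{n-1}$ and $B_n$. Write $y_k=\delta_{n-1}(k)$ and $z_k=\delta_n(k)$.

By (5), $\Psi_j(1)\le0$ for all $j$. Averaging this with (6) gives $\Psi_1(1)\le(s_1-x)/2$. Telescoping in $j$ gives
$$\sum_{j=1}^{n-1}\Psi_j(1)=\sum_{j=1}^{n-1}(K-j-jR+s_j)-\binom K2\zeta+\sum_{k=n}^{K-1}y_k .$$
Since all $s_j\ge0$, we obtain
$$\sum_{j=1}^{n-1}(K-j-jR)-\binom K2\zeta+\sum_{k=n}^{K-1}y_k+\frac{s_{n-1}+x}2\le0. \tag{13}$$
For $n\le g\le K$ and $n<k\le K$, inequalities (5) and (4) read
$$K(1-\zeta)-nR+\sum_{i=g+1}^K(z_i-y_{i-1})-(N-1)z_g-(g-n)x+g\Delta\le0, \tag{14}$$
$$k\,y_{k-1}-(k-n)y_k-(n-1)z_k\le0. \tag{15}$$

Define weights by $w_n=u_{n+1}=1$, $p_n=p_{n+1}=0$ and, for $n<k\le K$,
$$w_k=\frac{u_k-(n-1)p_k}{N-1},\qquad u_{k+1}=u_k+w_k,\qquad p_{k+1}=\frac{u_{k+1}-1+(k-n)p_k}{k+1}.$$
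Induction gives $0\le p_k\le(u_k-1)/(n+1)$ and $0\le w_k\le u_k/(N-1)$ for $n<k\le K$. Put $u=u_{K+1}=\sum_gw_g$ and $q=(K-n)p_K$. Then
$$u\le\Big(\frac N{N-1}\Big)^{K-2}\le\frac1{1-(K-2)/N}.$$
Since $2N\ge K^2(K-2)\ge8(K-2)^2$, we have $u\le4/3$ and $(K-2)(u-1)\le1/3$. In particular,
$$q\le\frac13,\qquad \sum_g(g-n)w_g\le\frac13 .$$

Add (13) with weight 1, (14) with weights $w_g$, and (15) with weights $p_k$. Recall that $z_n=0$. The other auxiliary terms are as follows.

- For $n<k\le K$, the coefficient of $z_k$ is $u_k-(N-1)w_k-(n-1)p_k=0$.
- For $n\le k<K$, the coefficient of $y_k$ is $1-u_{k+1}+(k+1)p_{k+1}-(k-n)p_k=0$.
- The remaining term $-qy_K$ equals $-q(s_{n-1}+K\zeta-n+1)$.

After this substitution, $s_{n-1}$ and $x$ have nonnegative coefficients, and $\Delta$ has coefficient at least $n\ge2$. Hence $a'R+b'\zeta\ge c'+2\Delta$, where
$$a'=\binom n2+nu,\qquad b'=\binom K2+(u+q)K,\qquad c'=(n-1)(K+q)-\binom n2+uK .$$
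Since $b'\le K(K+1)$, we have $b'(K-1)/N\le2$. So (3) gives
$$a'R+b'm\ge c'. \tag{16}$$

*Tightness of (16).* Let $(M,R)=\Pi(a)$ be $B_{n-1}$ or $B_n$. It suffices to find numbers $\delta_j(k)$ for which (13)–(15) are equalities with $\zeta=m$ and $\Delta=x=s_{n-1}=0$.

Draw $\mathcal S\subseteq[K]$ with probability $a_{|\mathcal S|}/f$, and put $\delta_j(k)=\mathbb E(|\mathcal S\cap[k]|-j)^+$. Then $\Pr(k\in\mathcal S)=m$. Since $|\mathcal S|\ge n-1$, we have $s_j=0$ for $j<n$.

To check equality in (4), and hence in (15), condition on $|\mathcal S\cap[k]|=i$. Both sides equal $k(i-j)-i$ if $i>j$, and both vanish otherwise.

For nonempty $\mathcal T\subseteq[K]$, put $\nu(\mathcal T)=a_{|\mathcal T|-1}/f$. Then $R=\sum_{\mathcal T}\nu(\mathcal T)$ and $1-m=\sum_{\mathcal T\ni k}\nu(\mathcal T)$. Moreover,
$$1-m+\delta_j(k)-\delta_{j-1}(k-1)=\Pr\big(k\notin\mathcal S,\ |\mathcal S\cap[k-1]|<j\big),$$
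which is the total $\nu$-weight of the sets having $k$ among their $j$ smallest elements. Every set of positive weight has at least $n$ elements. So, for $j\le n$,
$$\Psi_j(g)=\sum_{\mathcal T}\nu(\mathcal T)\,(|\mathcal T\cap[g]|-j)^+ .$$
Thus $\Psi_j(1)=0$, and (13) is an equality. For $j=n$, only sets with $|\mathcal T|>n$ contribute, and for these $\nu(\mathcal T)=(N-1)a_{|\mathcal T|}/f$. Hence $\Psi_n(g)=(N-1)\delta_n(g)$, and (14) is an equality. This proves (b).

*The excluded interval.* The formula for $A_2$ shows that $M(A_2)>N/K$. Since $2N>K(K-1)$,
$$M(B_1)=\frac1{1-(1-1/N)^K}\le\frac1{K/N-\binom K2/N^2}<\frac NK+\frac12 .\qquad∎$$

For three users, the interval between $A_2$ and $B_1$ can be settled without assuming linearity. In this case the corner points other than $(0,3)$ and $(N,0)$ are
$$A_1=\Big(\frac{2N}9,\frac53\Big),\qquad A_2=\Big(\frac{N(N+1)}{3N+1},\,1\Big),$$
$$B_1=\Big(\frac{N^3}{3N^2-3N+1},\frac{(N-1)(3N-2)}{3N^2-3N+1}\Big),\qquad B_2=\Big(\frac{N(2N-1)}{3N-2},\frac{N-1}{3N-2}\Big).$$

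**Theorem 6.** Let $K=3$, $N\ge6$ and $0\le M\le N$. Consider the inequalities
$$R+6m\ge3, \tag{17}$$
$$(3N+7)R+(18N+6)m\ge9N+13, \tag{18}$$
$$(N^2+2N-1)R+(6N^2-N-1)m\ge3N^2+3N-2, \tag{19}$$
$$(3N-1)R+(6N-3)m\ge5N-2, \tag{20}$$
$$R+m\ge1. \tag{21}$$

(a) Every pair satisfying all five is achievable by a linear private scheme.

(b) Every achievable pair satisfies (17) and (19)–(21). Hence $R^{*p}_{N,3}(M)$ is the least $R$ satisfying these four whenever $M\le2N/9$ or $M\ge N(N+1)/(3N+1)$.

(c) If $N\ge12$, a pair is achievable by a linear private scheme if and only if it satisfies all five.

*Proof.* The points $A_0,A_1,A_2,B_1,B_2,B_3$ have increasing cache sizes. Substitution shows that consecutive points meet (17)–(21), in this order, with equality. So (a) follows from Theorems 3 and 1(b).

Inequalities (17) and (20) are in Theorem 1, and (21) is the cut-set bound of [1]. Inequality (18) is (12) with $K=3$, so it holds for linear schemes when $N\ge12$. It remains to prove (19) for all schemes.

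Put
$$\alpha_{s,i}=I(Z_1,\dots,Z_s;\,W_i\mid W_1,\dots,W_{i-1}).$$
This is nondecreasing in $i$, by symmetry and the independence of the files. The chain rule therefore gives
$$M\ge\alpha_{1,1}+(N-1)\alpha_{1,2} \tag{22}$$
and
$$H(Z_1,\dots,Z_s\mid W_1)\ge\alpha_{s,2}+(N-2)\alpha_{s,3}. \tag{23}$$

Apply (2) repeatedly to $H(X_{(1,2,3)})$ and to $H(X_{(2,3,1)}\mid W_1)$. With Lemma 2, this gives
$$R\ge3-\alpha_{1,1}-\alpha_{2,2}-\alpha_{3,3}, \tag{24}$$
$$R\ge x+2-\alpha_{1,2}-\alpha_{2,3}. \tag{25}$$

Now suppose $d_1=\dots=d_g=1$. For $k\le g$, decodability and Lemma 2 give
$$H(Z_k\mid X_d,W_1)=H(Z_k,X_d)-H(X_d,W_1)\le M-1+x .$$
Therefore
$$H(X_d,Z_1,\dots,Z_g\mid W_1)\le R-x+g(M-1+x).$$
Use this with $d=(1,1,2)$, $g=2$, and with $d=(1,1,1)$, $g=3$. In the first case, (2) also gives $H(X_d\mid Z_1,Z_2,W_1)\ge1-\alpha_{3,2}$. By (23), we obtain
$$2M+R+x\ge3+\alpha_{2,2}+(N-2)\alpha_{2,3}-\alpha_{3,2}, \tag{26}$$
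$$3M+R+2x\ge3+\alpha_{3,2}+(N-2)\alpha_{3,3}. \tag{27}$$

Add (22), (24), (25), (26) and (27) with respective weights
$$N-1/N,\qquad N^2-3N,\qquad 3N-1,\qquad N+1,\qquad N-1 .$$
The terms in $x$ cancel. The result says that the left side of (19) exceeds its right side by at least
$$\Big(N^2-4N+\frac1N\Big)(\alpha_{1,2}-\alpha_{1,1})+(N^2-4N-1)(\alpha_{2,3}-\alpha_{2,2})+2(\alpha_{3,3}-\alpha_{3,2}).$$
Each term is nonnegative, which proves (19). ∎

## IV. Conclusion

For $K\ge3$ and $N\ge K(K+1)/2$, demand privacy costs no rate up to cache size $2N/(3K)$. For $N\ge(K^3-K)/2$, we found the exact rate of linear private schemes outside an interval shorter than half a file, and at every cache size when $K=3$. The converses combine demands in which groups of different sizes request a common file.

We have not shown that nonlinear schemes obey all the bounds of Theorem 5. For three users and $N\ge6$, proving (18) for all schemes would complete the trade-off. For $K\ge4$, the interval between $A_2$ and $B_1$ remains open even for linear schemes.
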